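# Backpropagation Without Hidden Layers Can Fail on Five Binary Instances, and Can Have $2^{n^2-\Theta(n\log n)}$ Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag and Sussmann found 125 binary training instances on which the squared error of a sigmoidal neuron has a local minimum that is not global, and left open whether much smaller examples exist. We show that five instances, with two weights and a threshold, suffice, and that neither number can be lowered. We then show that the largest number of strict spurious local minima for binary data and $n$ parameters is $2^{n^2-\Theta(n\log n)}$. With at most $m$ instances, $3n\le m\le 2^n$, it is $m^n n^{-\Theta(n)}$. Finally, every Boolean function can be changed on a vanishing fraction of its inputs so that its truth table gives $2^{n^2-O(n\log n)}$ spurious local minima.

## 1. Introduction

When a net has no hidden layers, backpropagation is gradient descent on the squared error of one neuron. This error need not be convex, and Brady, Raghavan, and Slawny [4] showed that descent can end at weights that classify badly. Sontag and Sussmann [12] proved that there can be a *spurious* local minimum, meaning one that is not global, even when all inputs and outputs are binary. Their example has five parameters and 125 instances, and their proof supplies one such minimum.

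For real inputs, Auer, Herbster, and Warmuth [1] obtained $\lfloor m/n\rfloor^n$ local minima from $m$ instances in dimension $n$. This is the largest count we know of in the literature. It comes from placing inputs of very different lengths on the coordinate axes, which cannot be done with binary data. Diakonikolas et al. [5, Proposition 3.1] showed, for a continuous input distribution, that a small corruption of the outputs can create a bad local minimum. In the other direction, Sontag [11] gave rough upper bounds on the number of critical points of sigmoidal nets with generic data.

We ask how small a binary example can be, and how many local minima it can have. Put $I=\{-1,1\}$ and $\theta=\tanh$. A *binary training set* is a list of instances $(a^j,b^j)\in I^n\times I$, $j=1,\dots,m$. As in [12], an input may be repeated, with either output. The error function is

$$E(x)=\sum_{j=1}^m\big(\theta(\langle a^j,x\rangle)-b^j\big)^2,\qquad x\in\mathbb R^n. \tag{1.1}$$

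A local minimum is *nondegenerate* if the Hessian there is positive definite. Such a minimum is strict and attracts the gradient flow. We write $\log$ for the logarithm to base 2.

**Remark 1.1.** Replacing an instance $(a,b)$ by $(-a,-b)$ does not change $E$. We may therefore arrange that all outputs are 1. Alternatively, we may arrange that all inputs lie in $Q_n=\{1\}\times I^{n-1}$, and then the $n$ parameters are a threshold and $n-1$ weights. The *truth table* of a Boolean function $f:Q_n\to I$ is the training set that lists each $(a,f(a))$ once.

The idea behind the large examples is as follows. An input presented with both outputs creates a trough in $E$ along a hyperplane, and has almost no effect far from it. Where enough troughs meet, and all others are far away, there is a local minimum. The difficulty is that these hyperplanes all pass through the origin. We use a few extra coordinates to hold the weights away from the origin, and then count the meeting points by counting subspaces spanned by binary vectors. This count is the one used for threshold functions by Zuev [14], Kahn, Komlós, and Szemerédi [8], and Xie [13].

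The upper bound combines the exponential substitution of [12] with Bernstein's theorem [3]. Lezeau and Lotz [9] have applied that theorem to the zero sets of sigmoidal nets.

## 2. The examples

For the smallest example we take $n=3$ and the inputs

$$\mathbf v_1=(1,1,1),\quad \mathbf v_2=(1,-1,-1),\quad \mathbf v_3=(-1,1,-1),\quad \mathbf v_4=(-1,-1,1).$$

The first is used twice and the others once, always with output 1. By Remark 1.1, this is the truth table of two-bit parity with one row duplicated.

**Theorem 1.** *The error function of these five instances has a nondegenerate spurious local minimum. No binary training set with $m\le4$, or with $n\le2$, has a spurious local minimum.*

Let $M(n,m)$ be the largest number of strict spurious local minima for a binary training set with $n$ parameters and at most $m$ instances. Let $M(n)=\sup_m M(n,m)$.

**Theorem 2.** *(a) If a binary training set has $r$ distinct inputs up to sign, then $E$ has at most $(3r)^n/\sqrt{n!}$ strict local minima.*

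*(b) There is a constant $C$ such that, for all large $n$ and $3n\le m\le2^n$, some binary training set with at most $m$ instances has at least*

$$m^{-C\log n}\binom{\lfloor m/2\rfloor}{n} \tag{2.1}$$

*nondegenerate spurious local minima.*

*Consequently $M(n,m)=m^n n^{-\Theta(n)}$ uniformly in this range, and $M(n)=2^{n^2-\Theta(n\log n)}$.*

If $m/n\to\infty$ and $\log m=o(n/\log n)$, then (2.1) equals $\big((e/2-o(1))\,m/n\big)^n$. In this range our binary examples exceed the real examples of [1] by an exponential factor. We do not determine the constant in the term $\Theta(n\log n)$.

The extremal growth does not depend on repeated inputs or contradictory outputs. It occurs close to every Boolean function.

**Theorem 3.** *There is a constant $C$ with the following property. Let $n$ be large and $2^{-n/100}\le\varepsilon\le1/10$. Every $f:Q_n\to I$ can be changed on at most a fraction $\varepsilon$ of $Q_n$ so that the resulting truth table has at least*

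$$2^{\,n^2-Cn\log(n/\varepsilon)}$$

*nondegenerate spurious local minima, each misclassifying at least a fraction $(1-\varepsilon)/2$ of the instances.*

For instance, if $f$ is a threshold function, its error has no critical point, since it has negative derivative along a separating vector. Changing a fraction $1/n$ of the outputs creates $2^{n^2-O(n\log n)}$ local minima that classify essentially no better than chance.

## 3. Proof of Theorem 1

Take all outputs equal to 1, so that $E(x)=4\sum_j\varphi(\langle a^j,x\rangle)$ with $\varphi(u)=(1+e^{2u})^{-2}$. Writing $s=e^{2u}$ and $\kappa(s)=s/(1+s)^3$, we have

$$\varphi'(u)=-4\kappa(s),\qquad \varphi''(u)=\frac{8s(2s-1)}{(1+s)^4}. \tag{3.1}$$

Consider the five instances at the point $x=(u,u,u)$, and put $r=e^{2u}$. Since $\sum_j\mathbf v_j=0$, the gradient of $E/4$ is $\big(2\varphi'(3u)-\varphi'(-u)\big)\mathbf v_1$. It vanishes when $2\kappa(r^3)=\kappa(1/r)$, that is, when

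$$2r=(r^2-r+1)^3. \tag{3.2}$$

The left side is the larger at $r=5/4$ and the smaller at $r=4/3$, so there is a root between these values. At this root $r^3$ and $1/r$ both exceed $1/2$. The $\mathbf v_j$ span $\mathbb R^3$, so (3.1) shows that the Hessian is positive definite. Moreover,

$$E(x)=\frac{8}{(1+r^3)^2}+\frac{12r^2}{(1+r)^2}>8\Big(\frac{27}{91}\Big)^2+12\Big(\frac59\Big)^2>4.4 .$$

On the other hand, $\langle\mathbf v_j,\mathbf v_4\rangle=-1$ for $j\le3$, so $E(-\lambda\mathbf v_4)\to4$ as $\lambda\to\infty$. The local minimum is therefore spurious.

We turn to minimality. An input $a$ that occurs $\nu$ times, with mean output $\bar b$, contributes

$$\nu\big(\theta(\langle a,x\rangle)-\bar b\big)^2+\text{constant} \tag{3.3}$$

to $E$. Suppose the distinct inputs, taken up to sign, are linearly independent. At a critical point each term (3.3) then has zero gradient, so each is at its global minimum. This settles $n\le2$.

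Now let $m\le4$, and suppose there is a minimal dependence $\sum_{j=1}^l c_ja^j=0$ among pairwise nonparallel inputs. Then $l\in\{3,4\}$ and no $c_j$ is zero. The patterns $(a^1_i,\dots,a^l_i)\in I^l$, $i=1,\dots,n$, span $c^\perp$. Two patterns orthogonal to $c$ cannot differ in exactly one place, or in exactly $l-1$ places.

If $l=3$, all patterns therefore agree up to sign, and they cannot span $c^\perp$. So $l=m=4$, and three independent patterns are mutually orthogonal. Scale $c$ to have length 2. The matrix whose rows are these three patterns and $c$ is twice an orthogonal matrix, and its column lengths give $|c_j|=1$ for all $j$.

Let $x$ be a local minimum, and put $t_j=\langle a^j,x\rangle$ and $s_j=e^{2t_j}$. The vector with entries $\varphi'(t_j)<0$ is a multiple of $c$. Hence $\sum_ja^j=0$, and the numbers $\kappa(s_j)$ are equal. Thus $t$ is a local minimum of $\sum_j\varphi(t_j)$ on the hyperplane $\sum_jt_j=0$. Note that $\kappa$ is strictly decreasing on $[1/2,\infty)$.

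If two of the $s_j$ are below $1/2$, moving the corresponding $t_j$ in opposite directions gives a negative second derivative, which is impossible.

If exactly one is below $1/2$, then up to order $s=(r^{-3},r,r,r)$ with $r>1$. Along the line $t=(-3u,u,u,u)$, with $\rho=e^{2u}$, the derivative of $\sum_j\varphi(t_j)$ is $12(\kappa(\rho^{-3})-\kappa(\rho))$. It has the sign of

$$\psi(\rho)=5\ln\rho-3\ln(\rho^2-\rho+1),\qquad\text{where}\quad \rho\,\psi'(\rho)=\frac{5-2\rho-\rho^2}{\rho^2-\rho+1}.$$

We have $\psi(1)=\psi(r)=0$, and on $[1,\infty)$ the function $\psi$ first increases and then decreases. So $\psi$ passes from positive to negative at $r$. Our point is then a strict local maximum along the line, which is again impossible.

Hence all $s_j\ge1/2$. They are equal and have product 1, so $s_j=1$ and $E(x)=4$. Now use the classical inequality

$$\frac1{(1+s)^2}+\frac1{(1+s')^2}-\frac1{1+ss'}=\frac{ss'(s-s')^2+(1-ss')^2}{(1+s)^2(1+s')^2(1+ss')}\ge0 .$$

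At every point of $\mathbb R^n$ we have $s_1s_2s_3s_4=1$, so $E/4\ge(1+s_1s_2)^{-1}+(1+s_3s_4)^{-1}=1$. Thus $x$ is a global minimum. ∎

## 4. Proof of Theorem 2

We begin with (a). Let $a^1,\dots,a^r$ be the distinct inputs up to sign, and suppose $E$ has at least $P$ strict local minima. Surround $P$ of them by disjoint closed balls, each with $E$ larger on its boundary than at its center. By Sard's theorem, $\nabla E$ has a regular value $\gamma$ so small that $E(x)-\langle\gamma,x\rangle$ has a local minimum inside each ball. Then $\nabla E(x)=\gamma$ has at least $P$ solutions with nonsingular Jacobian.

Put $\xi_i=e^{2x_i}$, $\xi^a=\prod_i\xi_i^{a_i}$ and $s_j=(1+\xi^{a^j})^{-1}$. Then $\theta(\langle a^j,x\rangle)=1-2s_j$. Since $\theta'=1-\theta^2$, the equations become

$$s_j+s_j\xi^{a^j}-1=0\quad(1\le j\le r),\qquad \sum_{j=1}^r a^j_i\,p_j(s_j)=\gamma_i\quad(1\le i\le n), \tag{4.1}$$

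with cubic polynomials $p_j$. At our solutions the first $r$ equations have an invertible Jacobian in $s$, and eliminating $s$ gives back $\nabla E=\gamma$. So these solutions are nonsingular, and hence isolated in $(\mathbb C\setminus\{0\})^{n+r}$.

Bernstein's theorem [3] bounds the number of such isolated solutions by the mixed volume of the Newton polytopes. The normalization is that segments $[0,v_i]$ have mixed volume $|\det(v_i)|$. We use the following standard properties [10, Chapter 5]. Mixed volume is monotone and multilinear. It vanishes if more than $l$ of its arguments lie in an $l$-dimensional subspace. If $l$ arguments lie in an $l$-dimensional coordinate subspace, it is their mixed volume times that of the projections of the others to the complementary coordinates.

Let $\mathbf e_j$ be the exponent vector of $s_j$, and let $\Delta=\operatorname{conv}(0,\mathbf e_1,\dots,\mathbf e_r)$. The first $r$ Newton polytopes lie in $[0,a^j]+[0,\mathbf e_j]$, and the last $n$ lie in $3\Delta$. Expand by multilinearity, choosing $[0,a^j]$ for $j\in S$ and $[0,\mathbf e_j]$ for $j\notin S$. A term vanishes unless $|S|=n$, and then it equals $3^n|\det(a^j)_{j\in S}|$.

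Let $A$ be the matrix with rows $a^j$. Hadamard's inequality gives $\det(A^{T}A)\le r^n$. By Cauchy–Schwarz and Cauchy–Binet,

$$P\le3^n\sum_{|S|=n}\big|\det(a^j)_{j\in S}\big|\le3^n\binom rn^{1/2}\det(A^{T}A)^{1/2}\le\frac{(3r)^n}{\sqrt{n!}} .$$

This proves (a).

For the constructions we need to know that a minimum survives a small perturbation. The next lemma plays the role of [12, Lemma 3.6]. We write $H\succeq\mu$ if all eigenvalues of the symmetric matrix $H$ are at least $\mu$.

**Lemma 4.1.** Let $G$ have a $\Lambda$-Lipschitz Hessian. Suppose $\|\nabla G(p)\|\le\eta$ and $\nabla^2G(p)\succeq\mu$, where $\eta,\mu>0$ and $10\Lambda\eta\le\mu^2$. Then $G$ has a local minimum within $5\eta/\mu$ of $p$, at which $\nabla^2G\succeq\mu/2$.

*Proof.* On the ball of radius $\rho=5\eta/\mu$ about $p$ we have $\nabla^2G\succeq\mu/2$. On its boundary, $G-G(p)\ge\mu\rho^2/4-\eta\rho>0$. So the minimum over the ball is attained in the interior. ∎

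We have $\theta''=-2\theta\theta'$ and $\theta'''=(6\theta^2-2)\theta'$. It follows that, for $|b|\le1$ and $i=1,2,3$,

$$\Big|\frac{d^i}{du^i}\big(\theta(u)-b\big)^2\Big|\le28\,\theta'(u)\le28\min\big(1,4e^{-2|u|}\big). \tag{4.2}$$

Call an input $a\in I^n$ *saturated* at $p$ if $|\langle a,p\rangle|\ge n^2$.

**Lemma 4.2.** Let $n$ be large, and let $E$ and $F$ be the error functions of two binary training sets with at most $2^n$ instances each. Suppose $\nabla F(p)=0$ and $\nabla^2F(p)\succeq n^{-2n}$. If the two sets differ only in instances whose inputs are saturated at $p$, then $E$ has a nondegenerate local minimum within $e^{-n^2}$ of $p$.

*Proof.* By (4.2), the gradient and Hessian of $E-F$ at $p$ have norm at most $\eta=224\,n2^ne^{-2n^2}$. Apply Lemma 4.1 to $E$, with $\mu=n^{-2n}/2$ and $\Lambda=28\,n^{3/2}2^n$. ∎

A nonsingular $l\times l$ matrix with entries in $I$ has singular values at most $l$, and their product is at least 1. Hence, if $S\subseteq I^l$ spans $\mathbb R^l$,

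$$\sum_{a\in S}\langle a,v\rangle^2\ge l^{-2l}\|v\|^2 . \tag{4.3}$$

The weights will be held away from the origin by repeated doubling, a familiar way of forcing large weights in threshold logic. Let $\tau=\frac12\ln2$, so that $\theta(\tau)=1/3$. For $q\ge2$ put

$$y^*=\tfrac\tau2\,(1,1,2,2,\dots,2^{q-1},2^{q-1})\in\mathbb R^{2q},\qquad\beta=\tau2^{q-1},$$

$$Z=\big\{z\in I^{2q}:\ \beta+\langle z,y^*\rangle\in\{0,\tau\}\big\}.$$

We show in Appendix A that

$$\|(t,y)\|\le2^{q+1}\max_{z\in Z}|t+\langle z,y\rangle|\qquad\text{for all }(t,y)\in\mathbb R\times\mathbb R^{2q}. \tag{4.4}$$

We also need many hyperplanes. Given a constant $K$, call a linear hyperplane of $\mathbb R^d$ *thin* if it is spanned by members of $Q_d$ and contains at most $d+K$ of them. We fix an absolute $K$ such that, for all large $d$,

$$\#\{\text{thin hyperplanes}\}\ge d^{-K}\binom{2^{d-1}}{d-1}. \tag{4.5}$$

This is immediate from a recent and much sharper theorem of Xie [13, Theorem 3]. Appendix B derives it from older results.

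We now prove (b). Take the least $q$ with $\beta\ge n^2$, so that $q=O(\log n)$, and set

$$d=n-2q,\qquad N=\min\big(\lfloor m/2\rfloor-3q-2,\ 2^{d-1}\big).$$

Then $N\ge1.4n$ for large $n$. Choose one basis from $Q_d$ in each thin hyperplane. By (4.5) and averaging, some $N$-element set $\mathcal A\subseteq Q_d$ contains at least $d^{-K}\binom N{d-1}$ of these bases.

For each of the corresponding hyperplanes $H$, choose a member of $\mathcal A\setminus H$ nearest to $H$. Some $a_0$ is chosen for at least a fraction $1/N$ of them. Let $\mathcal H$ be the family of those hyperplanes, so that

$$|\mathcal H|\ge\frac{1}{d^KN}\binom N{d-1}. \tag{4.6}$$

For $H\in\mathcal H$, let $x_H$ be the normal vector to $H$ with $\langle a_0,x_H\rangle=\beta$. By the choice of $a_0$,

$$|\langle a,x_H\rangle|\ge\beta\ge n^2\qquad\text{for all }a\in\mathcal A\setminus H. \tag{4.7}$$

By (4.4), we can choose $Z_0\subseteq Z$ such that the vectors $(1,z)$, $z\in Z_0$, form a basis of $\mathbb R^{2q+1}$. Let $z^0=(1,-1,\dots,1,-1)$, which is orthogonal to $y^*$. The training set consists of the following instances:

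- for each $a\in\mathcal A$, the input $(a,z^0)$ with outputs $1,-1$;
- for each $z\in Z_0$ with $\beta+\langle z,y^*\rangle=0$, the input $(a_0,z)$ with outputs $1,-1$;
- for each $z\in Z_0$ with $\beta+\langle z,y^*\rangle=\tau$, the input $(a_0,z)$ with outputs $1,1,-1$.

There are at most $2N+3(2q+1)\le m$ instances.

Fix $H\in\mathcal H$ and put $p_H=(x_H,y^*)$. Let $F$ be the error function obtained by deleting the inputs $(a,z^0)$ with $a\notin H$. These are saturated at $p_H$ by (4.7). For every remaining input $c$, the value $\theta(\langle c,p_H\rangle)$ is exactly its mean output. By (3.3), $\nabla F(p_H)=0$, and $\nabla^2F(p_H)$ is a sum of the matrices $cc^T$ with coefficients $4$ or $6(8/9)^2$.

These inputs $c$ span $\mathbb R^n$. Indeed, let $(x,y)$ be orthogonal to all of them. The inputs from $Z_0$ give $y=0$ and $x\perp a_0$. The others then give $x\perp H$, so $x=0$.

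By (4.3) and Lemma 4.2, $E$ has a nondegenerate local minimum $p'_H$ within $e^{-n^2}$ of $p_H$. These minima are distinct: if $H\ne H'$, some $a\in\mathcal A$ lies in $H'$ but not in $H$, and (4.7) applies to it.

To see that they are spurious, compare $p'_H$ with the origin. An input with two outputs contributes $2\theta^2\ge0$ to $E(p_H')-E(0)$, and at least 1 if it is saturated at $p_H$. An input with three outputs contributes $3\theta^2-2\theta\ge-1/3$. Hence

$$E(p'_H)-E(0)\ge N-(d+K)-\tfrac13(2q+1)>0 .$$

It remains to compare (4.6) with (2.1). Suppose $N=\lfloor m/2\rfloor-3q-2$. We pass from $\binom{\lfloor m/2\rfloor}n$ to $\binom N{d-1}$ by lowering both entries $2q+1$ times, and then the upper entry $q+1$ times. Each step loses a factor of at most $m$, so (2.1) follows. If instead $N=2^{d-1}$, then $|\mathcal H|\ge2^{n^2-O(n\log n)}$ and $2^{n/2}\le m\le2^n$, so (2.1) again follows.

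Finally, (2.1) is at least $n^{-Cn}(m/(3n))^n$, while in (a) we have $r\le\min(m,2^{n-1})$. This gives the formulas for $M(n,m)$ and $M(n)$. ∎

## 5. Proof of Theorem 3

We keep $\tau,\beta,y^*,Z$ as above, with $q$ to be chosen later. Put $k=20q$ and $y^\circ=(y^*,0)\in\mathbb R^k$. The $18q$ new coordinates will replace the repetition of inputs.

**Lemma 5.1.** For all large $q$ there is $g:I^k\to I$, with $g(-\zeta)=-g(\zeta)$, such that

$$W(t,y)=2^{-k}\sum_{\zeta\in I^k}\big(\theta(t+\langle\zeta,y\rangle)-g(\zeta)\big)^2$$

has a critical point $(\hat t,\hat y)$ within $1/k$ of $(\beta,y^\circ)$, at which $\nabla^2W\succeq2^{-k}$.

*Proof.* For $\zeta\in I^k$ write $c=(1,\zeta)$, $u=\langle\zeta,y^\circ\rangle$ and $U=\beta+u$. Let $h(\zeta)=\theta(u-\beta\operatorname{sgn}u)$, where $\operatorname{sgn}0=0$. This is an odd function. For the $\zeta$ with $\zeta_1=1$, choose $g(\zeta)\in I$ independently at random with mean $h(\zeta)$, and extend $g$ by oddness. At $(\beta,y^\circ)$, with averages taken over $\zeta$,

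$$\nabla W=2\operatorname{avg}\,(\theta(U)-g)\,\theta'(U)\,c,$$

$$\nabla^2W=2\operatorname{avg}\,\theta'(U)^2cc^T+2\operatorname{avg}\,(\theta(U)-g)\,\theta''(U)\,cc^T. \tag{5.1}$$

Split $\theta(U)-g$ as $(\theta(U)-h)+(h-g)$. The first part vanishes unless $U\ge\beta$, so it contributes $O(ke^{-2\beta})$ in norm to both expressions. The contributions of the second part, regarded together as one Euclidean vector, form a sum of $2^{k-1}$ independent terms of mean zero and norm $O(k2^{-k})$. The mean square of this sum is $O(k^22^{-k})$. We can therefore fix $g$ so that $\nabla W$ and the last term of (5.1) both have norm at most $\eta=O(q2^{-10q})$.

Now evaluate the first term of (5.1) as a quadratic form at $(t,y,v)\in\mathbb R\times\mathbb R^{2q}\times\mathbb R^{18q}$. Averaging over the last $18q$ coordinates of $\zeta$ gives

$$2\cdot4^{-q}\sum_{z\in I^{2q}}\theta'(\beta+\langle z,y^*\rangle)^2\Big((t+\langle z,y\rangle)^2+\|v\|^2\Big).$$

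For $z\in Z$ the value of $\theta'$ is at least $8/9$. So by (4.4) this form is at least $2^{-4q-2}\|(t,y,v)\|^2$.

For large $q$, Lemma 4.1 now applies with $\mu=2^{-4q-3}$ and $\Lambda=28(k+1)^{3/2}$, since $\Lambda\eta/\mu^2=O(q^{5/2}2^{-2q})$. Also $5\eta/\mu\le1/k$ and $\mu/2\ge2^{-k}$. ∎

Since $g$ is odd, $W(-t,y)=W(t,y)$. Thus $(-\hat t,\hat y)$ is also a critical point, with the same Hessian bound. We look for weights $x$ such that each $\langle a,x\rangle$ is either $\pm\hat t$ or at least three times as large. Call $w\in\mathbb Z^d$ *rigid* if $\langle a,w\rangle$ is odd for all $a\in I^d$, and the $a\in I^d$ with $\langle a,w\rangle=\pm1$ span $\mathbb R^d$.

**Lemma 5.2.** For large $d$ there are at least $2^{d^2-O(d\log d)}$ rigid vectors in $\mathbb Z^d$.

*Proof.* Let $J=\lceil\log d\rceil$ and $d_0=d-2J-1$. Let $H\subset\mathbb R^{d_0}$ be a hyperplane with a basis $v^1,\dots,v^{d_0-1}\in I^{d_0}$, and let $w^0$ be an integer normal to $H$ whose entries have greatest common divisor 1. We extend $w^0$ to a rigid vector by appending $2J+1$ coordinates. Different $H$ then give different rigid vectors, and (4.5) gives the count.

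For every $a\in I^{d_0}$, the number $\langle a,w^0\rangle$ is congruent modulo 2 to $\langle v^1,w^0\rangle=0$, so it is even. Choose $c'\in\mathbb Z^{d_0}$ with $\langle c',w^0\rangle=1$, and write

$$c'=\frac{w^0}{\|w^0\|^2}+\sum_i\gamma_iv^i .$$

After subtracting integer multiples of the $v^i$, we may assume $|\gamma_i|\le1/2$. Then $c=v^1+2c'$ has odd entries of absolute value at most $d_0+2<2^J$, and $\langle c,w^0\rangle=2$. Every odd integer of absolute value below $2^J$ is a sum $\sum_{j=1}^J\pm2^{J-j}$. Therefore $c=\sum_{j=1}^J2^{J-j}a^j$ for some $a^j\in I^{d_0}$.

Define integers $s_1,\dots,s_J$ by

$$s_j=\tfrac12\langle a^j,w^0\rangle+s_1+\dots+s_{j-1}. \tag{5.2}$$

Their partial sums satisfy $P_j=2P_{j-1}+\frac12\langle a^j,w^0\rangle$, so $P_J=\frac12\langle c,w^0\rangle=1$. Put $w^1=(w^0,s_1,s_1,\dots,s_J,s_J)$. Its inner product with every binary vector is even.

We claim that the binary vectors orthogonal to $w^1$ span $(w^1)^\perp$. Let $(x,u_1,u_1',\dots,u_J,u_J')$ be orthogonal to all of them. They include each $v^i$ followed by any $J$ pairs of the form $\pm(1,-1)$. This forces $u_j=u_j'$ for all $j$, and $x=\lambda w^0$ for some $\lambda$. By (5.2), they also include $a^j$ followed by $j-1$ pairs $(1,1)$, one pair $(-1,-1)$, and $J-j$ pairs $(1,-1)$. Induction on $j$ now gives $u_j=\lambda s_j$, which proves the claim.

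Finally let $w=(w^1,1)$. Its inner products with binary vectors are odd. They equal $\pm1$ at the vectors $(a,\pm1)$ with $a\perp w^1$, which span $(w^1)^\perp\times\mathbb R$. The vector $a^*=(v^1,1,\dots,1)$ has $\langle a^*,w^1\rangle=2$. So $(a^*,-1)$ lies outside that subspace and has inner product 1 with $w$. Hence $w$ is rigid. ∎

Now let $q$ be the least integer with $2^q\ge12n^2/\varepsilon$, and put $d=n-k$. For large $n$,

$$k=O(\log(n/\varepsilon)),\qquad d\ge3n/4,\qquad\beta\ge20n^2 .$$

Write the members of $Q_n$ as $(a,\zeta)\in Q_d\times I^k$, and let

$$B=\big\{\zeta\in I^k:\ \big|\,|\langle\zeta,y^\circ\rangle|-\beta\,\big|\le n^2+1\big\}.$$

The number $\langle\zeta,y^\circ\rangle/\tau$ is an integer. It takes any given value on at most a fraction $2^{-q}$ of $I^k$: fix one sign in each of the $q$ pairs, and use uniqueness of binary expansions. Since $2/\tau<6$, at most $12n^2$ values occur on $B$. Thus $|B|\le\varepsilon2^k$. Define

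$$\tilde f(a,\zeta)=\begin{cases}g(\zeta)&\text{if }\zeta\in B,\\ f(a,\zeta)&\text{otherwise,}\end{cases}$$

and let $E$ be the error function of the truth table of $\tilde f$.

For a rigid $w\in\mathbb Z^d$, put $p_w=(\hat tw,\hat y)$ and $S_w=\{a\in Q_d:\langle a,w\rangle=\pm1\}$. Every input outside $S_w\times B$ is saturated at $p_w$. Indeed, if $a\notin S_w$, then $|\langle a,w\rangle|\ge3$. Since $|\langle\zeta,y^\circ\rangle|<2\beta$, we get

$$|\langle(a,\zeta),p_w\rangle|\ge3(\beta-1)-(2\beta+1)\ge n^2 .$$

If $a\in S_w$ and $\zeta\notin B$, the inner product is within 1 of $\pm\beta+\langle\zeta,y^\circ\rangle$, so again it has absolute value at least $n^2$.

Let $F$ be the error function of the instances $((a,\zeta),g(\zeta))$ with $a\in S_w$ and $\zeta\in I^k$. This training set agrees with the truth table of $\tilde f$ on $S_w\times B$, so the two differ only at saturated inputs. We have

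$$F(x,y)=2^k\sum_{a\in S_w}W(\langle a,x\rangle,y).$$

At $p_w$ each term is evaluated at $(\pm\hat t,\hat y)$. Hence $\nabla F(p_w)=0$. By Lemma 5.1 and (4.3), the Hessian form in the direction $(v,v')$ is at least

$$\sum_{a\in S_w}\big(\langle a,v\rangle^2+\|v'\|^2\big)\ge n^{-2n}\|(v,v')\|^2 .$$

Lemma 4.2 gives a nondegenerate local minimum $p'_w$ of $E$ within $e^{-n^2}$ of $p_w$. These minima are distinct, because the $p_w$ are at least $\hat t\ge1$ apart. By Lemma 5.2 there are at least $2^{n^2-O(n\log(n/\varepsilon))}$ of them.

It remains to examine how they classify. The points $p_w$ and the set $B$ do not depend on $f$. Each input with $\zeta\notin B$ is misclassified by $p_w$ for exactly one of $f$ and $-f$. So, for one of these two functions, at least half of the points just counted misclassify at least half of these inputs. Negating all outputs replaces $E(x)$ by $E(-x)$, so the theorem for $-f$ implies the theorem for $f$. We may therefore assume that this function is $f$.

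For each such $w$, the minimum $p'_w$ misclassifies at least a fraction $(1-\varepsilon)/2\ge0.45$ of the truth table of $\tilde f$. These inputs are saturated at $p_w$, so each contributes more than 3 to the error. Hence

$$E(p'_w)>1.35\cdot2^{n-1}>2^{n-1}=E(0),$$

and $p_w'$ is spurious. ∎

## Appendix A. Derivation of Formula (4.4)

Write $z=(z_1,z_1',\dots,z_q,z_q')$, and similarly for $y$. Put $c_l(z)=(z_l+z_l')/2$, $\sigma_l=y_l+y_l'$ and $\delta_l=y_l-y_l'$. Then

$$\langle z,y\rangle=\langle c(z),\sigma\rangle+\sum_{l:\,c_l(z)=0}z_l\delta_l,\qquad\langle z,y^*\rangle=\tau\sum_l2^{l-1}c_l(z).$$

With $\mathbf e_l$ the unit vectors of $\mathbb R^q$, consider

$$c^0=-\mathbf e_q,\qquad c^j=c^0+\mathbf e_j-\sum_{l<j}\mathbf e_l\quad(1\le j\le q).$$

Their entries lie in $\{0,\pm1\}$. The value of $\beta+\langle z,y^*\rangle$ is $0$ if $c(z)=c^0$, and $\tau$ if $c(z)=c^j$ with $j\ge1$. All these $z$ therefore belong to $Z$.

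Let $R$ be the maximum in (4.4). Averaging over the $z$ with $c(z)=c^j$ gives $|t+\langle c^j,\sigma\rangle|\le R$ for $0\le j\le q$. Subtracting the case $j=0$ gives $|\sigma_j-\sum_{l<j}\sigma_l|\le2R$. By induction $|\sigma_j|\le2^jR$, and then $|t|\le(2^q+1)R$.

For each $l$, one of $c^0,c^q$ has $l$th entry zero. Reversing the $l$th pair of a corresponding $z$ gives $|\delta_l|\le R$. Hence

$$\|(t,y)\|^2=t^2+\tfrac12\sum_l(\sigma_l^2+\delta_l^2)\le\Big(\frac94+\frac43\Big)4^qR^2\le4^{q+1}R^2.\qquad∎$$

## Appendix B. Derivation of Formula (4.5)

Call a sequence in $Q_d$ *clean* if it is linearly independent and its span contains no other member of $Q_d$. We use three known results.

1. There is an absolute integer $s\ge2$ such that $d-s$ independent uniform members of $Q_d$ form a clean sequence with probability $1-o(1)$ [8, Corollary 4].
2. There are $\alpha,\gamma>0$, depending only on $s$, such that any $P$ points of $\mathbb R^s$ either include $\alpha P$ points on one affine hyperplane or span at least $\gamma P^s$ affine hyperplanes (Beck [2]; see [6, Theorem 1.5]). By passing to an affine chart, the same holds in real projective $s$-space.
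3. A linear hyperplane whose normal has at least $l$ nonzero entries contains at most a fraction $l^{-1/2}$ of $Q_d$ [7].

Fix an integer $l>4/\alpha^2$ and put $T=2^{d-1}$. With probability $1-o(1)$, a random sequence $S$ of $d-s-1$ members of $Q_d$ has the following two properties. First, $(S,a)$ is clean for at least $T/2$ vectors $a\in Q_d$. This follows from result 1 and Markov's inequality. Second, on every set of $l$ coordinates, $S$ exhibits every sign pattern up to overall sign. This fails with probability at most $(2d)^l(1-2^{-l})^{d-s-1}$.

Fix such an $S$. The vectors $a$ in the first property give at least $T/2$ distinct points of the projective $s$-space of $\mathbb R^d/\operatorname{span}S$. By the second property, every nonzero vector orthogonal to $S$ has more than $l$ nonzero entries. By result 3, no hyperplane contains $\alpha T/2$ of our points. By result 2, at least $\gamma(T/2)^s$ hyperplanes $H$ are spanned by $S$ together with $s$ further members of $Q_d$.

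Suppose such an $H$ contains $j$ members of $Q_d$ outside $S$. None of them lies in $\operatorname{span}S$. By basis exchange, at least $j-s+1$ subsets of size $s$ complete $S$ to a basis of $H$. There are at most $T^s$ subsets of size $s$, and each serves at most one $H$. So at least half of these hyperplanes have $j-s+1\le K_0$, where $K_0=2^{s+1}/\gamma$. Each of those contains at most $d+K_0$ members of $Q_d$.

It follows that a random sequence of $d-1$ members of $Q_d$ is a basis of such a hyperplane with probability at least $(1-o(1))\gamma2^{-s-1}$. The number of these bases, taken as sets, is therefore at least a positive constant times $\binom T{d-1}$. Each hyperplane accounts for only $d^{O(1)}$ of them. This gives (4.5) with a large enough $K\ge K_0$. ∎

## References

[1] P. Auer, M. Herbster, and M.K. Warmuth, "Exponentially many local minima for single neurons," in *Advances in Neural Information Processing Systems* **8** (MIT Press, 1996), 316–322.

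[2] J. Beck, "On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry," *Combinatorica* **3** (1983) 281–297.

[3] D.N. Bernstein, "The number of roots of a system of equations," *Functional Analysis and Its Applications* **9** (1975) 183–185.

[4] M. Brady, R. Raghavan, and J. Slawny, "Gradient descent fails to separate," in *Proc. IEEE International Conference on Neural Networks* **I** (1988), 649–656.

[5] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning a single neuron with adversarial label noise via gradient descent," arXiv:2206.08918 (2022).

[6] T. Do, "Extending Erdős–Beck's theorem to higher dimensions," arXiv:1607.00048 (2016).

[7] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society* **51** (1945) 898–902.

[8] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *Journal of the American Mathematical Society* **8** (1995) 223–240.

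[9] P. Lezeau and M. Lotz, "Tubular neighbourhoods of Pfaffian sets and applications to neural networks," arXiv:2607.08370 (2026).

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition (Cambridge University Press, 2014).

[11] E.D. Sontag, "Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets," *Advances in Computational Mathematics* **5** (1996) 245–268.

[12] E.D. Sontag and H.J. Sussmann, "Backpropagation can give rise to spurious local minima even for networks without hidden layers," *Complex Systems* **3** (1989) 91–106.

[13] X. Xie, "Boolean threshold functions, neuron capacity, and memory retrieval," arXiv:2609.29756 (2026).

[14] Yu.A. Zuev, "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic," *Soviet Mathematics Doklady* **39** (1989) 512–513.
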